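# Onset of firing at the hub of a star network of active rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the excitable hub of a star network of active rotators begins to fire as its coupling to a fixed number of noisy peripheral nodes is increased. A noiseless hub is silent up to a critical coupling. For fixed noise intensities, we prove that its firing rate at a distance $\varepsilon\to0$ above this threshold is asymptotic to $K\exp(-a\varepsilon^{-3/2}-b\varepsilon^{-1/2})$, with explicit $a,b$ and a constant $K>0$. In the same limit the interspike intervals become exponentially distributed. The coefficient $a$ grows with the peripheral noise. For equally noisy peripherals, excluding one exceptional choice of their drives, we also obtain the logarithmic asymptotics of the rate uniformly in their noise intensity, allowing weak noise at the hub. In this case a noiseless hub fires fastest at a noise intensity of order $\sqrt\varepsilon$, and exactly at threshold a weakly noisy hub obeys a square-root Arrhenius law.

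## I. Introduction

Noise can make an excitable element fire, and at a suitable intensity it can make the firing fairly regular [1,2]. In a network, the element that produces the output need not be the one that receives the noise. In some sensory neurons, random inputs arrive at the tips of a branched axon, and the spike train is read at a branching point that has almost no noise of its own.

Kromer, Schimansky-Geier and Neiman [3] modeled this situation by a star of excitable elements. For active rotators they developed a strong-coupling approximation that replaces the star by a single rotator. Such reductions were later extended to trees [4]. At weak coupling, their simulations show sparse and irregular firing of the hub.

Here we ask how this firing begins, and how much peripheral noise promotes it best. Sine coupling transmits only a bounded force, however strong the noise, so a noiseless hub has a sharp coupling threshold. Just above it, a spike requires all peripherals to stay about a quarter of a turn ahead of the hub for a long time. Noise is needed to bring them there, but it also scatters them.

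Related thresholds are known for other systems with bounded noise. For random maps, escape times grow faster than any power of the inverse distance $1/\varepsilon$ to the threshold [5]. Emilsdóttir and Monakov [6] proved $\ln(-\ln r)/\ln\varepsilon\to-1/2$ for the rotation number $r$ of independent random circle maps with a quadratic bottleneck. This is a dynamical form of the Lifshitz tails of random Schrödinger operators [7].

The closest work concerns active Brownian particles. Straube and Höfling [8] found numerically that the drift of such a particle vanishes superexponentially at depinning. Root et al. [9] predicted the exponent $3/2$ and exponential escape times for a particle driven by one freely diffusing angle. They used a heuristic survival estimate, supported by simulations. They also asked whether an opposing torque produces an optimal angular noise.

We treat $N$ driving phases that have their own dynamics and feel the hub in return. For a noiseless hub and fixed input noise, we prove the exponent $3/2$ and find the rate up to a convergent prefactor (Theorem 1). The leading coefficient differs from the one given by the survival estimate. For equal input noises and generic drives, we prove a logarithmic formula that is uniform in the input noise and includes weak hub noise (Theorem 2).

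Section II introduces the model and the tools. The two theorems are stated and proved in Secs. III A and III B. Three supporting arguments are given in the appendices.

## II. Model and methods

### A. Active rotator network

The hub phase $\theta$ and the peripheral phases $\phi_1,\dots,\phi_N$ obey [3]

$$
\begin{aligned}
\dot\theta&=\omega_\theta+G(\theta)+\kappa\sum_{n}\sin(\phi_n-\theta)+\sqrt{2D_\theta}\,\xi_\theta,\\
\dot\phi_n&=\omega_n+G(\phi_n)+\kappa\sin(\theta-\phi_n)+\sqrt{2D_n}\,\xi_n,
\end{aligned}\tag{1}
$$

with independent standard white noises, $\kappa>0$, $D_n>0$ and $D_\theta\ge0$. Throughout, $N$, $G$, $\omega_\theta\in(0,1)$ and the real numbers $\omega_n$ are fixed.

We assume that $G$ is smooth, odd and $2\pi$-periodic. Its minimum is $-1$, attained modulo $2\pi$ only at $\theta_*\in(0,\pi)$, and $g=G''(\theta_*)>0$. Both potentials of Ref. [3] qualify. For $G=-\sin$ one has $\theta_*=\pi/2$ and $g=1$. For the normalized potential proportional to $e^{\gamma(1-\cos\theta)}$ one has $g=\sqrt{1+4\gamma^2}$.

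The control parameter is the coupling. We write

$$
\kappa_c=\frac{1-\omega_\theta}{N},\qquad \varepsilon=N(\kappa-\kappa_c),\qquad f_n=\omega_n-\kappa_c+G(\theta_*+\pi/2).
$$

Thus $f_n$ is the drift of peripheral $n$ at threshold when $\theta=\theta_*$ and $\phi_n=\theta_*+\pi/2$.

### B. Spike train statistics

The hub spikes when $\theta$ first reaches the next multiple of $2\pi$. An interspike interval (ISI) $\Delta t$ is therefore a first passage time from $0$ to $2\pi$. The firing rate and the coefficient of variation are

$$
r=\langle\Delta t\rangle^{-1},\qquad C_V=r\sqrt{\langle\Delta t^2\rangle-\langle\Delta t\rangle^2}.
$$

All estimates below are uniform in the peripheral phases at the preceding spike. The average may thus be taken over any distribution of these phases, including a stationary one.

### C. Co-moving coordinates

Put $x=\theta-\theta_*$, $y_n=\phi_n-\theta-\pi/2$ modulo $2\pi$, and $Z=(x,y)$. With $\partial_n=\partial/\partial y_n$ and $\nabla=(\partial_n)$, the generator is

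$$
L=(v-Q)\partial_x+b\cdot\nabla+\sum_nD_n\partial_n^2+D_\theta\Big(\partial_x-\sum_n\partial_n\Big)^2,\tag{2}
$$

where

$$
v(x)=\varepsilon+1+G(\theta_*+x),\qquad Q(y)=\kappa\sum_n(1-\cos y_n),
$$

$$
b_n=\omega_n+G(\theta_*+\pi/2+x+y_n)-\kappa\cos y_n-v+Q .
$$

The largest possible drift of the hub is $v(x)=\varepsilon+gx^2/2+O(x^3)$, which has a bottleneck at $x=0$. At the points $x_-=-2\theta_*$ and $x_+=x_-+2\pi$, which we call gates, the drift is at least $2\omega_\theta-\varepsilon$. For small $\varepsilon$, a noiseless hub can therefore cross a gate only forward. An ISI runs from $x=-\theta_*$ through $0$ and $x_+$ to $2\pi-\theta_*$.

Fix $\delta_0$ so small that $3\delta_0<\min(\theta_*,x_+)$ and $v<\kappa$ on $|x|\le3\delta_0$ for small $\varepsilon$. Positive constants $c,C$ do not depend on $\varepsilon$ or on the small parameter $\delta$ used below. Constants $C_\delta$ may depend on $\delta$.

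**Lemma 1 (steering).** *Fix $T,\varrho,M>0$, and let $\bar y(t)$ be a path of speed at most $M$ starting at $y(0)$. For sufficiently small $D_\theta$, the event*

$$
|y(t)-\bar y(t)|\le\varrho,\qquad \Big|\sqrt{2D_\theta}\int_0^t\xi_\theta\Big|\le\varrho\qquad(0\le t\le T)
$$

*has probability at least $\exp[-C\sum_n(D_n+1/D_n)]$. Here $C$ is independent of the initial state and of the noise intensities.*

*Proof.* Apply Girsanov's theorem to the peripheral noises so as to remove the bounded drift of $y-\bar y$. Under the new measure, the Brownian small-ball estimate bounds the probability below by $c\exp(-C\sum D_n)$. The density of the new measure has second moment at most $\exp(C\sum1/D_n)$. The Cauchy–Schwarz inequality gives the claim. ∎

We use two steering moves. Holding $y$ near $0$ drives the hub forward outside any fixed neighborhood of $2\pi\mathbb Z$. Holding $y$ near $(\pi,\dots,\pi)$ drives it backward in $|x|\le3\delta_0$. Either position can be reached before $x$ has moved appreciably.

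We also use two standard facts.

**(H)** Suppose the noise fields of a diffusion with smooth coefficients, together with their iterated brackets with the drift, span the tangent space. Then its transition probabilities have smooth densities and its continuous harmonic functions are smooth. The interior estimates are locally uniform: if the vector fields converge in $C^\infty_{\rm loc}$ to a system satisfying this condition, locally bounded sequences of harmonic functions are precompact in $C^\infty_{\rm loc}$ [10].

**(U)** Distinct ergodic invariant measures of a strong Feller process have disjoint supports [11].

For $D_\theta=0$ the condition in (H) holds, since the first two brackets of $\partial_1$ with the drift have $x$-components $-\kappa\sin y_1$ and $-\kappa\cos y_1$.

## III. Results

### A. Firing of a noiseless hub

Define $\Lambda=\sum_n\sqrt{D_n}$ and

$$
A=\frac{\kappa\Lambda^2}{2},\qquad B=\sum_n\Big[\frac{f_n^2}{2D_n}+G'\big(\theta_*+\tfrac\pi2\big)-\frac{D_n}{8}\Big],\qquad S_0=\int_{-\pi}^{\pi}\Big(\frac{A}{v^2}+\frac Bv\Big)dx.\tag{3}
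$$

**Theorem 1.** *Let $D_\theta=0$ and fix $D_1,\dots,D_N>0$. For $\varepsilon\le0$, a hub started at $\theta=0$ never fires. There is a constant $K\in(0,\infty)$ such that, as $\varepsilon\downarrow0$,*

$$
\langle\Delta t^j\rangle=[1+o(1)]\;j!\,\big(Ke^{-S_0}\big)^{-j},\qquad j=1,2,\dots\tag{4}
$$

*In particular, $r\sim Ke^{-S_0}$, $C_V\to1$, and $r\Delta t$ converges in law to a unit exponential variable.*

Expanding the integral in a coordinate in which $v-\varepsilon$ is quadratic gives

$$
S_0=\frac{\pi\kappa_c\Lambda^2}{2\sqrt{2g}}\,\varepsilon^{-3/2}+\text{const}\cdot\varepsilon^{-1/2}+\text{const}+o(1).
$$

For the cosine potential, $\int_{-\pi}^{\pi}dx/v=2\pi/\sqrt{\varepsilon(2+\varepsilon)}$, and $\int dx/v^2$ follows by differentiation. Hence

$$
r\sim K\exp\Big\{-\frac{\pi\kappa\Lambda^2}{2\sqrt2\,\varepsilon^{3/2}}-\frac{\pi\sqrt2}{\varepsilon^{1/2}}\Big[\frac{\kappa_c\Lambda^2}{16}+\sum_n\Big(\frac{(\omega_n-\kappa_c)^2}{2D_n}+1-\frac{D_n}8\Big)\Big]\Big\}.\tag{5}
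$$

No power of $\varepsilon$ multiplies the exponential.

The noise appears in the numerator of the leading term. Of two networks that differ only in their noise intensities, the one with larger $\Lambda$ therefore fires more slowly close to threshold. Moreover, the noise amplitudes $\sqrt{D_n}$ add, whereas at strong coupling the intensities add [3]. Whether the peripherals are excitable or oscillatory matters only at order $\varepsilon^{-1/2}$.

In our notation, the survival estimate of Ref. [9], Eq. (29), has exponent $\pi^3\kappa D_1\varepsilon^{-3/2}/(8\sqrt{2g})$. Applied to $N=1$, it is too large by the factor $\pi^2/4$.

The proof uses the following comparison functions, which are constructed in Appendix A.

**Lemma 2.** *Let $D_\theta=0$. There is a function $P_2(x)$, smooth in $(x,\varepsilon)$ and equal to $B$ at $x=\varepsilon=0$, with the following property. Put*

$$
I(x)=-\int_x^{\delta_0}\Big(\frac A{v^2}+\frac{P_2}{v}\Big),\qquad h=\exp\Big(I-\sum_n\frac{a_ny_n^2}{2v}\Big),\qquad a_n=\frac{\kappa\Lambda}{2\sqrt{D_n}}.
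$$

*For small $\delta_0$ and $\varepsilon>0$ there are smooth functions $F^\pm$ on $|x|\le\delta_0$ with*

$$
\pm LF^\pm\ge0,\qquad F^->0,\qquad |F^\pm|\le Ce^{I}.
$$

*They satisfy $F^\pm=h\,[1+O(|x|+\sqrt\varepsilon)]$ when $y/\sqrt v$ is bounded. For $x>0$ they extend continuously to $\varepsilon=0$.*

*Proof of Theorem 1.* For $\varepsilon\le0$ we have $\dot x\le Cx^2$, so $x$ cannot reach $0$ from the left. Now let $\varepsilon\ge0$ be small.

**Step 1: a killed process.** Choose a continuous periodic rate $k(x)\ge0$ that is positive exactly on $(-2\delta_0,-\delta_0)$ modulo $2\pi$. Let $\tau_a$ be the hitting time of the level $x=a$. For $x_-\le x\le a$, set

$$
\mathcal K_a\varphi(Z)=E_Z\Big[e^{-\int_0^{\tau_a}k}\,\varphi(Z_{\tau_a});\ \tau_a<\infty\Big],\qquad u_\varepsilon=\mathcal K_{x_+}1 .
$$

From any state, the hub can be steered in bounded time to $x_+$ or to $-3\delta_0/2$. Lemma 1 and the Markov property give

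$$
E_Z\big[e^{-\int_0^tk};\ \tau_{x_+}>t\big]\le Ce^{-ct}.\tag{6}
$$

A level $a$ can be reached from the left only in the set $\Gamma_a=\{x=a,\ Q(y)\le v(a)\}$. On this set $y/\sqrt v$ is bounded.

For $a=x_+$, and for $a=-\delta$ with $0<\delta<\delta_0$, the hub almost surely crosses the level immediately after hitting it. This is clear if $Q<v$ at the hitting point. Otherwise $0<Q=v<\kappa$, so $\nabla Q\ne0$. Then $t^{-3/2}(x_t-a)$ converges in law to a nondegenerate centered Gaussian, and Blumenthal's zero–one law gives immediate crossing.

For fixed noise, paths depend continuously on $(Z,\varepsilon)$, and hence so do these hitting times, almost surely. Together with Eq. (6), this shows that $\mathcal K_a\varphi$ is jointly continuous in $(Z,\varepsilon)$, including $\varepsilon=0$, whenever $\varphi$ is. By (H), $u_\varepsilon$ is smooth and $Lu_\varepsilon=0$ on $-\delta_0<x<x_+$.

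**Step 2: first bounds.** We write $o_\delta(1)$ for a quantity that vanishes when first $\varepsilon\to0$ (in the sense of the upper limit) and then $\delta\to0$. Let $m(\delta)$ be the maximum of $u_\varepsilon$ on $\Gamma_{-\delta}$. By the Markov property, $u_\varepsilon\le m(\delta)$ for $x<-\delta$.

Passage from $-\delta_0$ to $-\delta$ takes at least the time $\int_{-\delta_0}^{-\delta}dx/v$. By Eq. (6), $u_\varepsilon\le o_\delta(1)\,m(\delta)$ on the level $-\delta_0$.

Let $\varepsilon>0$ and $a\in\{\delta,\delta_0\}$. For $-\delta_0<x<a$, write $\mathcal P_a\varphi=E_Z[\varphi(Z_{\tau_a});\tau_a<\tau_{-\delta_0}]$. The preceding bound and optional stopping give

$$
0\le u_\varepsilon-\mathcal P_au_\varepsilon\le o_\delta(1)\,m(\delta),\qquad \mathcal P_aF^-\le F^-,\qquad \mathcal P_aF^+\ge F^+-Ce^{I(-\delta_0)}.\tag{7}
$$

Take $a=\delta_0$. On this level $F^-\ge c$ and $F^+\le C$, and $c\le u_\varepsilon\le1$ by steering. Hence

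$$
cF^+-Ce^{I(-\delta_0)}\le u_\varepsilon\le CF^-+o_\delta(1)\,m(\delta).
$$

Maximizing over $\Gamma_{-\delta}$ yields, for small $\delta$ and then small $\varepsilon$,

$$
m(\delta)\le Ce^{I(-\delta)}.\tag{8}
$$

The right side tends to zero with $\varepsilon$. Letting $\varepsilon\to0$ therefore gives

$$
cF^+\le u_0\le CF^-\qquad(\varepsilon=0,\ 0<x<\delta_0).\tag{9}
$$

**Step 3: the profile behind the bottleneck.** At $\varepsilon=0$, put $\sigma^2=v(\delta)$ and

$$
U_\delta(X,z)=e^{-I(\delta)}u_0(\delta+\sigma^4X,\sigma z).
$$

In these variables, as $\delta\to0$, the coefficients of $\sigma^2L$ converge in $C^\infty_{\rm loc}$ to those of

$$
L_\infty=\big(1-\tfrac\kappa2|z|^2\big)\partial_X+\sum_nD_n\partial_{z_n}^2 .
$$

Also $e^{-I(\delta)}h\to h_\infty=\exp(AX-\frac12\sum a_nz_n^2)$, and $L_\infty h_\infty=0$.

By Eq. (9) and (H), every sequence $\delta\to0$ has a subsequence along which $U_\delta$ converges locally uniformly to a solution of $L_\infty U=0$ with $ch_\infty\le U\le Ch_\infty$. Appendix B shows that $U/h_\infty$ is then constant.

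Set $c_\delta=(u_0/h)(\delta,0)$, which lies in $[c,C]$ for small $\delta$. Using the continuity in $\varepsilon$ from Step 1, we conclude that

$$
u_\varepsilon=[1+o_\delta(1)]\,c_\delta h\quad\text{uniformly on }\Gamma_\delta.\tag{10}
$$

**Step 4: transport across the bottleneck.** On $\Gamma_{\pm\delta}$ we have $F^+,F^-=[1+o_\delta(1)]h$. Insert Eq. (10) into Eq. (7) with $a=\delta$. On $\Gamma_{-\delta}$ both remainders are $o_\delta(1)h$, by Eq. (8) and because $e^{I(-\delta_0)-I(-\delta)}=o_\delta(1)$. Hence Eq. (10) also holds on $\Gamma_{-\delta}$. It follows that

$$
e^{S_0}u_\varepsilon=[1+o_\delta(1)]\,c_\delta\,\mathcal K_{-\delta}\big(e^{S_0}h\big)\qquad(x_-\le x\le-\delta_0).\tag{11}
$$

For fixed $\delta$, the sum $S_0+I(-\delta)$ has a finite limit as $\varepsilon\to0$. Only the contribution $\int_{-\delta}^{\delta}(P_2-B)\,dx/v$ needs checking. We have $P_2-B=\text{const}\cdot x+O(x^2+\varepsilon)$ and $v(x)-v(-x)=O(x^3)$. The even part of the integrand is therefore uniformly bounded, and dominated convergence applies.

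By Step 1, $\mathcal K_{-\delta}(e^{S_0}h)$ thus converges uniformly to a continuous function, which is positive by steering. Since $\delta$ is arbitrary, Eq. (11) shows that $\ln(e^{S_0}u_\varepsilon)$ is uniformly Cauchy as $\varepsilon\to0$. Consequently

$$
e^{S_0}u_\varepsilon\to\psi\quad\text{uniformly on }x_-\le x\le-\delta_0,\tag{12}
$$

where $\psi$ is continuous and positive.

**Step 5: passage times.** At $\varepsilon=0$, the process on the torus is strong Feller by (H). From every state it can be steered into any neighborhood of $(-3\delta_0/2,0)$, so this point lies in the support of every invariant measure. By (U), the invariant measure $\pi_0$ is unique. It has a density and is carried by the closed invariant set $x_-\le x\le0$. Define

$$
K=\int k\psi\,d\pi_0\in(0,\infty),\qquad r_0=Ke^{-S_0}.
$$

For $\varepsilon>0$ write $\tau=\tau_{x_+}$ and $M_j(Z)=E_Z\tau^j$. These moments are finite by Lemma 1, applied with a tube depending on $\varepsilon$. Let $\mu_Z$ be the expected occupation measure up to time $\tau$, divided by $M_1(Z)$. The identity $1-e^{-\int_0^\tau k}=\int_0^\tau k\,e^{-\int_t^\tau k}dt$ and the Markov property give

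$$
1-u_\varepsilon(Z)=M_1(Z)\int ku_\varepsilon\,d\mu_Z.\tag{13}
$$

Take any sequence $\varepsilon\to0$ and starting points with $M_1\to\infty$. By Dynkin's formula, $\int L\varphi\,d\mu_Z\to0$ for smooth periodic $\varphi$. Every limit of $\mu_Z$ is thus invariant, so $\mu_Z\to\pi_0$. Equations (12) and (13) then yield

$$
r_0M_1=[1+o(1)]\,(1-u_\varepsilon).
$$

In particular, $r_0M_1$ is bounded uniformly in $Z$. For $x\le-\delta$, we have $u_\varepsilon\to0$ by Eq. (8), and Eq. (13) forces $M_1\to\infty$. Hence $r_0M_1\to1$ uniformly on $x_-\le x\le-\delta$.

Next, $M_j(Z)=jM_1(Z)\int M_{j-1}\,d\mu_Z$, and $\pi_0(-\delta\le x\le x_+)\to0$ as $\delta\to0$. By induction, $r_0^jM_j$ is uniformly bounded and tends to $j!$ uniformly on every set $x_-\le x\le-\delta$.

Finally, $\Delta t$ is the time $\tau$, started from $x=-\theta_*$, plus the passage time from the gate $x_+$ to $2\pi-\theta_*$. By steering, the moments of the latter are bounded uniformly in $\varepsilon$. This proves Eq. (4). ∎

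### B. Optimal input noise and a weakly noisy hub

The term $A$ in Eq. (3) favors weak noise, while $B$ penalizes weak noise if $f\ne0$. Locating the optimum requires an estimate that is uniform in the noise. We now take $D_n=D$ for all $n$ and put

$$
\alpha=N\sqrt{\kappa D/2},\qquad \beta=\frac{|f|^2}{4D},\qquad \ell=D+\frac1D .
$$

In this subsection and in Appendix C, constants are also independent of $D$ and $D_\theta$.

**Theorem 2.** *Let $D_n=D$ and $f\ne0$. Let $\varepsilon\ge0$ and $D_\theta\ge0$, not both zero. As $\varepsilon+D_\theta\ell\to0$, uniformly in $D\in(0,\infty)$,*

$$
-\ln r=[1+o(1)]\,S,\qquad S=2\sqrt{\frac2g}\int_0^\infty\Big[\frac{\alpha}{\sqrt p}+\frac\beta p-D_\theta p-\varepsilon\Big]_+^{1/2}dp.\tag{14}
$$

For the cosine potential, the condition $f\neq0$ excludes only $\omega_1=\dots=\omega_N=\kappa_c$. We evaluate $S$ in two cases before giving the proof.

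For a noiseless hub, the substitution $p=t^2$ reduces the integral to the area of part of a disk. The result is

$$
S=\frac{N|f|}{4\varepsilon}\sqrt{\frac\kappa g}\;\Phi\Big(\frac{ND}{|f|}\sqrt{\frac{\kappa}{2\varepsilon}}\Big),\qquad \Phi(d)=2+\Big(d+\frac1d\Big)(\pi+2\arctan d).\tag{15}
$$

With $d=\tan(\vartheta/2)$, we have $\Phi=2+2(\pi+\vartheta)/\sin\vartheta$. This diverges at both ends of $(0,\pi)$ and has a single critical point, where $\tan\vartheta=\pi+\vartheta$. Let $\zeta=4.4934\ldots$ be the first positive root of $\tan\zeta=\zeta$. The uniformity in Theorem 2 gives

$$
-\ln\sup_{D>0}r\sim\frac{1+\sqrt{1+\zeta^2}}{2}\,\sqrt{\frac{\kappa_c}{g}}\;\frac{N|f|}{\varepsilon}.\tag{16}
$$

Every choice of $D$ that attains these asymptotics satisfies

$$
D\sim\frac{\sqrt{1+\zeta^2}-1}{\zeta}\,\frac{|f|}{N}\sqrt{\frac{2\varepsilon}{\kappa_c}}.\tag{17}
$$

Tuning the noise thus lowers the exponent of the singularity from $3/2$ to $1$.

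Exactly at threshold, with $D$ fixed and $D_\theta\to0$, substitute $p=(\alpha/D_\theta)^{2/3}t$. The term $\beta/p$ drops out by dominated convergence, and $\int_0^1(t^{-1/2}-t)^{1/2}dt=\pi/3$. Hence

$$
-\ln r\sim\frac{2\pi N}{3}\sqrt{\frac{\kappa_cD}{gD_\theta}}.\tag{18}
$$

The usual Arrhenius dependence on $1/D_\theta$ is replaced by its square root.

For the proof, let $p(x)>0$ be the unique solution of

$$
v(x)+D_\theta p=\frac\alpha{\sqrt p}+\frac\beta p,\tag{19}
$$

and set $J=\int_{-\delta/2}^{\delta}p\,dx$. Equation (19) is a harmonic approximation to the principal-eigenvalue equation familiar from large deviations in slow–fast systems [12]. Its use here is justified by the next lemma, which is proved in Appendix C.

**Lemma 3.** *Under the hypotheses of Theorem 2, fix $\eta\in(0,1/8]$ and then a sufficiently small $\delta$. Let $q$ be the probability of reaching $\delta$ before $-\delta$ from $(-\delta/2,y)$. For small $\varepsilon+D_\theta\ell$,*

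$$
q\le e^{-(1-3\eta)J+C_\delta\ell}\ \text{ for all }y,\qquad q\ge e^{-(1+3\eta)J-C_\delta\ell}\ \text{ for }|y|\le\delta .
$$

*Proof of Theorem 2.*

**Step 1: size of the action.** Equation (19) implies

$$
p\le\frac{4\alpha^2}{v^2}+\frac{2\beta}{v},\qquad D_\theta p\le\Big(\frac{D_\theta\alpha^2}{D_\theta p}\Big)^{1/2}+\frac{D_\theta\beta}{D_\theta p}.
$$

Since $\alpha^2+\beta\asymp\ell$, the second inequality shows that $D_\theta p\to0$ uniformly in $x$.

Integrating over level sets shows that $S$ is the integral over $\mathbb R$ of the solution of Eq. (19) with $v$ replaced by $\varepsilon+gx^2/2$. On $|x|\le\delta$, a change of variable with derivative $1+O(\delta)$ brings $v$ to this form. The first inequality bounds the tails. Thus $J=[1+O(\delta)]S+O(C_\delta\ell)$.

At $p=t\ell$ with fixed $t\ge1$, the bracket in Eq. (14) is at least $c/t-o(1)$. Fatou's lemma gives $S/\ell\to\infty$. Altogether,

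$$
J=[1+O(\delta)+o(1)]\,S,\qquad \ell=o(S),\qquad D_\theta J\to0.\tag{20}
$$

**Step 2: lower bound on the mean ISI.** Start a trial whenever the hub reaches $-\delta/2$ after a visit to $-\delta$. The trial succeeds if $\delta$ is reached before $-\delta$. A spike requires a successful trial. Since the drift is bounded, the passage preceding each trial has conditional mean duration at least $c\delta$. By Lemma 3,

$$
\langle\Delta t\rangle\ge c\delta\,e^{(1-3\eta)J-C_\delta\ell}.\tag{21}
$$

**Step 3: upper bound on the mean ISI.** Fix a small $\varrho_1>0$ such that the hub drift is at least $\omega_\theta$ within distance $\varrho_1$ of the gates. Let $\mathcal J=(x_--\varrho_1,\,x_++\varrho_1)$. An attempt to leave $\mathcal J$ has three stages:

1. Steer to $\{x=-\delta/2,\ |y|\le\delta\}$, moving backward first if necessary.
2. Reach $\delta$ before $-\delta$.
3. Steer to $x_++\varrho_1$.

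If $x>\delta$ initially, only the last stage is needed. By Lemma 1, the first and last stages take bounded time and succeed with probability at least $e^{-C_\delta\ell}$. By backward steering, the second stage has mean duration at most $e^{C_\delta\ell}$. Repeating attempts and using Lemma 3, we find that the mean exit time from $\mathcal J$ is at most

$$
T_*=e^{(1+3\eta)J+C_\delta\ell}
$$

from every state.

If $D_\theta>0$, the exit may be to the left. Consider $\varphi=\exp[-\omega_\theta(x-x_-+\varrho_1)/D_\theta]$. It satisfies $L\varphi\le0$ for $|x-x_-|\le\varrho_1$, and $L\varphi\le Ce^{-c/D_\theta}$ for larger $x$. By Dynkin's formula, a hub started at $x\ge x_-+\varrho_1$ exits to the left with probability at most $C(1+T_*)e^{-c/D_\theta}$. By Eq. (20), this is eventually less than $1/4$.

After each exit, shift $\mathcal J$ by $2\pi$ in the direction of the exit. The hub then again lies at least $\varrho_1$ beyond the left gate. Each shift is to the right with conditional probability at least $3/4$, so the net number of shifts reaches $2$ after at most four exits on average. By then the hub has fired. Thus $\langle\Delta t\rangle\le4T_*$.

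Combine this with Eqs. (20) and (21), and let $\delta\to0$ and then $\eta\to0$. ∎

## IV. Conclusion

A noiseless hub begins to fire when $N\kappa$ exceeds $1-\omega_\theta$. At fixed input noise, its rate has an essential singularity with two explicit divergent terms and a convergent prefactor, and its ISIs become exponential. For equal input noises and $f\ne0$, the single integral (14) describes the competition between peripheral drift, peripheral noise and weak hub noise at and just above threshold. It yields the optimal noise (17) and the threshold law (18).

The prefactor $K$ is characterized through the critical process but is not given in closed form, and the estimates are not uniform in $N$. The threshold relies on the boundedness of sine coupling. The results therefore do not cover the Hodgkin–Huxley star of Ref. [3], whose coupling is linear in the voltages.

## Appendix A: Comparison functions for the noiseless hub

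We prove Lemma 2. Put $\sigma=\sqrt{v(x)}$ and $z=y/\sigma$, and consider

$$
W=\int^x\frac{P(x,\sigma)}{v^2}\,dx+w(x,\sigma,z).
$$

Derivatives of $w$ are taken with $x,\sigma,z$ regarded as independent. The chain rule gives $v\,e^{-W}Le^{W}=\mathcal E$, where

$$
\begin{aligned}
\mathcal E={}&\sum_nD_n\big[w_{z_nz_n}+w_{z_n}^2\big]+\sigma\,b(x,\sigma z)\cdot\nabla_zw\\
&+\Big[1-\frac{Q(\sigma z)}{\sigma^2}\Big]\Big[P+\sigma^4w_x+\frac{\sigma^2v'}{2}\big(\sigma w_\sigma-z\cdot\nabla_zw\big)\Big].
\end{aligned}
$$

**Expansion.** Take $w=\sum_{j=0}^4\sigma^jw_j(x,z)$ and $P=\sum_{j=0}^4\sigma^jP_j(x)$. The term of order $\sigma^0$ vanishes for $w_0=-\frac12\sum a_nz_n^2$ and $P_0=A$, because $D_na_n^2=\kappa A/2$ and $\sum D_na_n=A$.

For $j\ge1$, the coefficient of $\sigma^j$ is

$$
\mathcal Ow_j+\big(1-\tfrac\kappa2|z|^2\big)P_j+R_j,\qquad \mathcal O=\sum_nD_n\big(\partial_{z_n}^2-2a_nz_n\partial_{z_n}\big),\tag{A1}
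$$

where $R_j$ is determined by lower orders. Inductively, $R_j$ is a polynomial in $z$ of degree at most $j+2$ and parity $(-1)^j$. Its coefficients are smooth in $(x,\varepsilon)$.

The Ornstein–Uhlenbeck operator $\mathcal O$ has a Gaussian invariant law with variances $1/(2a_n)=\sqrt{D_n}/(\kappa\Lambda)$. Denote the corresponding mean by a bar. Then $\overline{1-\kappa|z|^2/2}=1/2$. By expansion in Hermite polynomials, $\mathcal O$ is invertible on polynomials of mean zero and preserves degree and parity. We can therefore choose $P_j$ and $w_j$ to give (A1) any polynomial value of the stated degree and parity.

For $j=1,2,3$ we choose the value $0$. Then $P_j=-2\overline{R_j}$, so $P_1=P_3=0$. With $b$ and its derivatives evaluated at $y=0$, we obtain $w_1=-\sum b_nz_n/(2D_n)$ and

$$
R_2=-\sum_n\frac{b_n^2}{4D_n}-\sum_{n,m}a_n(\partial_mb_n)z_mz_n+\frac{A\kappa}{24}\sum_nz_n^4+\frac{v'}2\big(1-\tfrac\kappa2|z|^2\big)\sum_na_nz_n^2 .
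$$

Taking the Gaussian mean gives

$$
P_2=\sum_n\Big[\frac{b_n^2}{2D_n}+\partial_nb_n-\frac{D_n}8\Big]-\frac{N-2}{4}\,v',
$$

which equals $B$ at $x=\varepsilon=0$.

For $j=4$ we choose the two values $\pm(1+|z|^2)^3$. This defines functions $W^\pm$, in which we take the integral term to be $I(x)+\int_0^xP_4^\pm$. For $\sigma+|y|\le1$, Taylor's theorem gives

$$
\mathcal E^\pm=\pm\sigma^4(1+|z|^2)^3+O\big(\sigma^5(1+|z|)^7\big),
$$

$$
W^\pm=\ln h+O\big(|x|+\sigma(1+|z|)^3\big).
$$

Hence there is $\varrho>0$ such that, for $|y|\le\varrho$ and small $v$,

$$
\pm Le^{W^\pm}\ge\tfrac v2\,e^{W^\pm},\qquad W^\pm\le I+C-\tfrac14\sum_na_nz_n^2 .
$$

**Extension to all $y$.** Let $\chi(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le\varrho/2$ and to $0$ for $|y|\ge\varrho$. Fix $c_0>0$ below $\varrho^2\min_na_n/16$, and put

$$
H=e^{I-c_0/v},\qquad F^\pm=\chi e^{W^\pm}\mp H .
$$

For small $\delta_0$ and $\varepsilon$, we have $LH=(v-Q)\tilde pH$ with $\tilde p=(\ln H)'\asymp v^{-2}$. Moreover,

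$$
\pm LF^\pm=\pm\chi Le^{W^\pm}-LH+(\text{terms containing derivatives of }\chi).\tag{A2}
$$

We check the sign in three regions.

1. Where $Q\le v$, we have $\chi=1$ and $z$ is bounded. Here $LH\le Cv^{-1}e^{-c_0/v}e^{W^\pm}$, which the first term dominates.
2. Where $\varrho/2\le|y|\le\varrho$, we have $e^{W^\pm}\le CH$. The cutoff terms are $O(H/v)$, while $-LH\ge cH/v^2$.
3. Elsewhere, the cutoff terms vanish and the other two terms are nonnegative.

Thus $\pm LF^\pm\ge0$. The remaining assertions of Lemma 2 follow from the estimates for $W^\pm$. ∎

## Appendix B: A Liouville property

In Step 3 of Sec. III A, the ratio $R=U/h_\infty$ is a bounded solution of

$$
\big[(1-\tfrac\kappa2|z|^2)\partial_X+\mathcal O\big]R=0 .
$$

We show that $R$ is constant by the translation argument of Choquet and Deny [13]. In the associated diffusion, $z$ is an Ornstein–Uhlenbeck process. The drift of $X$ takes both signs, so every open set can be reached from every point.

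Fix $s$, put $Y(X,z)=R(X+s,z)-R(X,z)$, and suppose that $M=\sup Y>0$. Since $z$ almost surely hits the unit ball, optional stopping shows that $M$ is approached along points $(X_j,z_j)$ with $|z_j|\le1$.

By (H), a subsequence of the translates $R(\cdot+X_j,\cdot)$ converges to a bounded solution $\tilde R$. Its difference $\tilde Y$ attains the maximum $M$. The martingale property and the accessibility of all open sets imply $\tilde Y\equiv M$. Then $\tilde R(X+js,z)=\tilde R(X,z)+jM$ for all $j$, contradicting boundedness.

Thus $Y\le0$, and the same argument for $-R$ gives $Y=0$. Hence $R$ depends only on $z$. It is constant by the ergodicity of the Ornstein–Uhlenbeck process. ∎

## Appendix C: Crossing probability uniformly in the noise

We prove Lemma 3. Let $\nu(x)$ be the common value of the two sides of Eq. (19), and put $a(x)=\sqrt{\kappa p/(2D)}$. By Step 1 of Sec. III B, $v\le\nu\le v+o(1)$, so $\nu$ is small on $|x|\le\delta$.

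**Elementary bounds.** We have $Da^2=\kappa p/2$ and $NDa=\alpha\sqrt p$. From $p\nu=\alpha\sqrt p+\beta$ and $f\ne0$,

$$
Da+D^{-1}\le Cp\nu,\qquad D\le Cp\nu^2,\qquad 1\le Cp\nu^{3/2},\tag{C1}
$$

where the third bound follows from the first two. Consequently

$$
c/\nu\le a\le Cp\sqrt\nu,\qquad D^{-1}\le Ca\sqrt\nu.\tag{C2}
$$

Regard $\alpha/\sqrt p+\beta/p-D_\theta p$ as a function of $\ln p$. Its first derivative has modulus between $\nu/2$ and $2\nu$, and its second has modulus at most $2\nu$. Since $\varepsilon\ge0$, we also have $|v'|\le C\sqrt\nu$. Implicit differentiation gives $(\ln p)'=O(\nu^{-1/2})$ and $(\ln p)''=O(\nu^{-1})$. Thus

$$
|a'|\le Cp,\qquad |p'|+|a''|\le Cp/\sqrt\nu.\tag{C3}
$$

**Local comparison functions.** In this appendix, put $I(x)=\int_\delta^xp$, $\lambda_1=1\pm3\eta$ and $\lambda_2=1\pm2\eta$, and define

$$
W^\pm=\lambda_1I-\tfrac12\lambda_2a|y|^2-\frac{f\cdot y}{2D}.
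$$

Let $s^2=\nu+|y|^2$ and $\partial=\partial_x-\sum_n\partial_n$. Then $b=f+O(s)$. Equations (C1)–(C3) and $D_\theta p\le\nu$ give

$$
\partial_xW^\pm=\lambda_1p+O(ps^2),\qquad \nabla W^\pm=O(ps^2),\qquad D_\theta\partial^2W^\pm=O(\sqrt\nu)=O(p\nu^2).
$$

Completing the square in $f\cdot\nabla W^\pm+D|\nabla W^\pm|^2$, we find

$$
e^{-W^\pm}Le^{W^\pm}=\lambda_1pv+\lambda_1^2D_\theta p^2-\lambda_2\alpha\sqrt p-\beta+(\lambda_2^2-\lambda_1)\frac{\kappa p|y|^2}{2}+O(ps^3).
$$

By Eq. (19), the first four terms sum to at least $\eta p\nu$ for the upper sign, and to at most $-\eta p\nu$ for the lower sign. Also $\lambda_2^2-\lambda_1=\pm\eta+4\eta^2$. For $|y|\le\varrho$, with $\varrho$ and then $\delta$ sufficiently small, it follows that

$$
\pm Le^{W^\pm}\ge c\eta\,ps^2e^{W^\pm}.
$$

**Extension to all $y$.** Take $\chi$ as in Appendix A, let $c_0=\varrho^2/32$, and put

$$
H^\pm=e^{\lambda_1I-c_0a},\qquad F^\pm=\chi e^{W^\pm}\mp H^\pm .
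$$

For small $\varrho$, Eq. (C3) shows that $\tilde p=(\ln H^\pm)'$ lies in $[p/2,2p]$. Therefore

$$
\frac{LH^\pm}{H^\pm}=(v-Q)\tilde p+D_\theta(\tilde p^2+\tilde p')\le(3\nu-Q)\tilde p .
$$

We check the sign of (A2) again.

1. Where $Q\le3\nu$, we have $|y|\le C\sqrt\nu$. By Eq. (C2), $W^\pm-\ln H^\pm=a[c_0-O(\nu)]\ge c/\nu$. Thus $LH^\pm\le6p\nu e^{-c/\nu}e^{W^\pm}$, which the first term dominates.
2. Where $\varrho/2\le|y|\le\varrho$, Eq. (C2) gives $e^{W^\pm}\le H^\pm$. By Eq. (C1), the cutoff terms are $O(1+D+Da+D_\theta p)H^\pm=O(p\nu)H^\pm$, while $-LH^\pm\ge cpH^\pm$.
3. Elsewhere, the cutoff terms vanish and the other two terms are nonnegative.

Hence $\pm LF^\pm\ge0$ on $|x|\le\delta$.

**Optional stopping.** At the three levels $-\delta$, $-\delta/2$ and $\delta$, we have $p+a\le C_\delta\ell$. The positive function $F^-$ is therefore at least $e^{-C_\delta\ell}$ at $x=\delta$, and at most $e^{-(1-3\eta)J+C_\delta\ell}$ at $x=-\delta/2$. This proves the upper bound on $q$.

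For the lower bound, maximizing $W^+$ over $y$ and using Eqs. (C1) and (C2) gives

$$
F^+\le\exp(\lambda_1I+Cp\nu^{3/2})
$$

everywhere in the strip. At a starting point $Z=(-\delta/2,y)$ with $|y|\le\delta$, the estimate of region 1 applies and gives

$$
F^+(Z)\ge\tfrac12\exp(\lambda_1I-Cp\nu^{3/2}).
$$

On $[-\delta,-\delta/2]$ we have $\nu\asymp\delta^2$. By Eq. (C3), $p$ is comparable there to $p_1=p(-\delta/2)$, so $I(-\delta/2)-I(-\delta)\ge c\delta p_1$. The error terms $p\nu^{3/2}$ are only $O(\delta^3p_1)$, and $\delta p_1\ge c\delta^{-2}$ by Eq. (C1).

For small $\delta$, it follows that $F^+\le\frac12F^+(Z)$ on the level $-\delta$. Since $F^+\le e^{C_\delta\ell}$ on the level $\delta$, optional stopping yields $q\,e^{C_\delta\ell}\ge\frac12F^+(Z)$. This is the lower bound on $q$. ∎
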